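# What Hidden Schemata Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-ASP problem of Baum, Boneh and Garrett, the $N$ components of a string are secretly divided into groups of size $k$, and fitness counts the groups that agree with a secret target. We ask how many queries the secrecy of the groups costs. Over a fixed alphabet, the case $k=1$ takes $\Theta(N/\log N)$ queries. For $k$ up to a small multiple of $\log N$, we solve $k$-ASP with $O(kN/\log N)$ queries. When $2\le k=o(\log N)$, this is too few to identify the groups. Nevertheless every algorithm needs $\Omega(\sqrt k\,N/\log N)$ queries, which exceeds the information theoretic bound by an unbounded factor. If the string is cut into $2^a$ known segments that no group straddles, and $a\ge\sqrt k$, we determine the query complexity: it is $\Theta((1+k/a)N/\log N)$. Without segments, an algorithm that runs for a bounded number of generations must suffer a slowdown linear in $k$.

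## 1 Introduction

The Schema Theorem [14] suggests that a search can exploit building blocks without being told where they are, particularly when they are short. This paper asks how much of that hope survives when the search may use any algorithm whatever.

Baum, Boneh and Garrett [2] proposed a problem suited to the question, which they call $k$-ASP. There is an unknown target $t\in\mathbb Z_L^N$, and an unknown division of the $N$ components into $n=N/k$ groups of size $k$. A group is *correct* in a string $x$ if $x$ agrees with $t$ on all of it. The oracle returns the number $f(x)$ of correct groups, and we must find $t$. (The oracle of [2] returns $kf(x)$.)

We add a parameter $a\ge0$ that measures how well the groups are localized. The string is cut into $2^a$ known *segments* of equal length, each a union of groups. Thus $a=0$ is $k$-ASP. At the other extreme, $2^a=n$, the groups are known and we have a Royal Road function [17] with a hidden target.

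Throughout, $L\ge2$ is fixed, $L^k\le N^{1/100}$, and logarithms are binary. Implicit constants depend only on $L$. We count queries and not computation. Let $Q$ be the least number of queries with which a randomized algorithm finds $t$ with probability at least $2/3$ on every instance. An answer carries at most $\log(n+1)$ bits, so $Q=\Omega(N/\log N)$. For $k=1$ this counting bound is tight [10, 8]. We therefore define the *slowdown* to be $S=Q\log N/N$. We will prove

$$\Omega\Big(1+\frac{k}{a+\sqrt k}\Big)\;\le\;S\;\le\;O\Big(1+\frac{k}{a+1}\Big).$$

The two sides match whenever $a\ge\sqrt k$. In particular there is no slowdown when the groups are known, so the cost comes entirely from hiding them. For $k$-ASP itself the slowdown lies between $\sqrt k$ and $k$. We do not close this gap, but both ends improve on the bounds known to us.

The Explicitly Parallel Search of [2] solves $k$-ASP with $O(Nk)$ queries, and we save a factor of $\log N$. Other approaches proceed by discovering the groups. Streeter [20] optimizes any additively separable binary function of order $k$ with $O(2^kN\log N)$ queries, and Choi, Jung and Moon [7] bound the cost of discovering linkage. For $L=2$ and constant $k$, the hypergraph reconstruction of Bshouty and Mazzawi [5] recovers all of $f$ with $O(N)$ queries. No such approach can use $o(N)$ queries, because for $k\ge2$ there are $2^{\Omega(N\log N)}$ ways to form the groups.

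For finding $t$ alone, we know of no earlier lower bound in our range beyond counting. Sheffield, Vassilevska Williams and Xi [19] bound the cost of computing the codegrees of a hypergraph from counting queries, in a model that charges more for larger queries. Our queries all have unit cost. We show that an algorithm cannot learn $t$ without also paying for a much larger amount of information about the groups.

Several of our ingredients are borrowed. The algorithm uses coin weighing by random subsets [10, 12]. It stores alleles without their locations, as a retrieval data structure does [6]. It exploits segments through the disjoint recovery sets of batch and PIR codes [15, 11]. The lower bound uses the cut-and-paste property of protocols [1] and the telescoping sum behind the pinning lemma [18]. It was guided by Braverman and Oshman's observation [4] that a broadcast protocol must point to the player who holds the decisive input.

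§2 collects three tools. §3 gives the algorithm. §4 proves the lower bound. §5 treats algorithms with few generations, and §6 concludes.

## 2 Three Tools

The first tool is a standard coin weighing bound.

**Lemma 1** *Let $N^{1/10}\le W\le N$ and $D\le N$. A vector $z\in\mathbb Z^D$ with $\|z\|_1\le W$ is determined by its sums over $O(W\log(2+D/W)/\log N)$ fixed subsets of the coordinates.*

**Proof** Choose $R$ uniformly random subsets. Consider a nonzero difference of two candidates, with $j$ nonzero entries. By the Littlewood–Offord bound of Erdős [9], it sums to zero on a random subset with probability at most $\binom{j}{\lfloor j/2\rfloor}2^{-j}\le\min(1/2,j^{-1/2})$. There are $N^{O(\sqrt W)}$ differences with $j\le\sqrt W$, and $2^{O(W\log(2+D/W))}$ in all. So for some $R=O(\sqrt W\log N+W\log(2+D/W)/\log W)$, with positive probability no difference passes all $R$ tests. □

The second tool is our only use of the segments. It computes long sums of fitness values at constant amortized cost.

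**Lemma 2** *Let $p$ be prime. Suppose the components are divided into $p^2$ known parts, each a union of groups, so that $f=\sum_\alpha f_\alpha$. For each part $\alpha$, let at most $p+1$ pairs of strings $(x^v_\alpha,y^v_\alpha)$ on $\alpha$ be given. Then $O(p^2)$ queries determine $\sum_v[f_\alpha(x^v_\alpha)-f_\alpha(y^v_\alpha)]$ for every $\alpha$.*

**Proof** Identify the parts with the points of $\mathbb F_p^2$, and the indices $v$ with the $p+1$ directions. Query a reference string $z$ and subtract $f(z)$ from all answers, so that we may take $f_\alpha(z)=0$. Use $z$ for any missing strings.

For each line, of direction $v$ say, query the string that equals $x^v_\alpha$ on each point $\alpha$ of the line and $z$ elsewhere. For each point $\alpha$, query the string that equals $z$ on $\alpha$ and $x^v_{\alpha'}$ on each $\alpha'\ne\alpha$, where $v$ is the direction from $\alpha$ to $\alpha'$. Add the answers for the lines through $\alpha$ and subtract the answer for $\alpha$. What remains is $\sum_vf_\alpha(x^v_\alpha)$. Repeat with the $y$'s. □

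Call a set of components *free* if no two of them share a group. Let $x+U$ denote $x$ with 1 added to each component in $U$. Put $\omega_x(i)=1$ if the group of $i$ is correct in $x$, put $\omega_x(i)=-1$ if it is correct in $x+\{i\}$, and put $\omega_x(i)=0$ otherwise. For free $U$,

$$f(x)-f(x+U)=\sum_{i\in U}\omega_x(i).\tag{1}$$

Let $s=\lceil N^{1/4}\rceil$.

**Lemma 3** *A union of groups with $N_0$ components can be split into at most $N_0/s+1+N^{1/20}s^2k$ free sets of size at most $s$. This takes $O((N_0/s+1)L^k\log N)$ queries and fails with probability $O(N^{-1/20})$.*

**Proof** Order the components at random and cut them into sets of size $s$, the last possibly smaller. The expected number of pairs that share both a group and a set is at most $sk$. So, except with probability $N^{-1/20}$, at most $N^{1/20}sk$ sets are not free. We detect these and break them into singletons.

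To test $T$, split it at random into $T_1,T_2$, choose $x$ at random, and compute
$$f(x)-f(x+T_1)-f(x+T_2)+f(x+T).$$
This is zero if $T$ is free. Otherwise, with probability at least $1/2$, some group $B$ meets both halves. The contribution of $B$ then has mean zero and equals 1 when $B$ is correct in $x$, so it is not constant. Hence, whatever $x$ is outside $B$, the total is nonzero with probability at least $L^{-k}$. Repeat the test $O(L^k\log N)$ times. □

## 3 Solving $k$-ASP by Merging

Our algorithm, *Merge*, starts with about $L^k$ random strings and combines them along a tree. Each node is meant to keep every group that is correct in one of its children.

Merge works in passes. A pass determines $t$ on a union of groups and freezes those components, leaving a smaller instance. Let $N'$ be the number of unfrozen components. We make passes as long as $N'\ge N^{0.9}$. By joining segments we may assume $a\le k$.

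**Parts.** Suppose $a\ge4$ and $N'\ge2^{-a/2}N$. Choose a prime $p$ with $2^{a/4-1}<p\le2^{a/4}$, and pack the segments greedily into $P=p^2$ parts. Each part has at most $N'/P+2^{-a}N\le2N'/P$ unfrozen components. Let $M$ be the largest power of two not exceeding $p+1$, so that $\log M=\Omega(a)$. In all other cases let $P=1$ and $M=2$.

**The tree.** Level 1 has $m$ nodes, each with $k^{10}$ leaves, where $m$ is the power of two with $L^k\le mk^{10}<2L^k$. Higher nodes have $M$ children, except that the root may have fewer. Let $|u|$ be the number of leaves below node $u$, and let $W_u$ be the least power of two that is at least $4s|u|L^{-k}$. Then $W_u\ge N^{0.24}$, and the $W_u$ on any one level sum to at most $16s$.

**Buckets.** We build the string $x^u$ of node $u$ one free set $T$ at a time. Let $d_0=\lceil10\log k\rceil$. Give each $i\in T$ a fresh uniform *mask* $r_i\in\mathbb Z_L$ and a fresh uniform *address* of $\log(8W_u)+d_0$ bits. A *bucket of depth $d$* consists of the components with a given address prefix of length $\log(8W_u)+d$. For a child $v$, a bucket $\beta$ and $c\in\mathbb Z_L$, put

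$$w_v(\beta,c)=\sum_{i\in\beta:\ x^v_i=r_i+c}\omega_{x^v}(i),\qquad w(\beta,c)=\sum_vw_v(\beta,c).$$

To *close* $\beta$ is to choose $c$ maximizing $w(\beta,c)$ and set $x^u_i=r_i+c$ for all $i\in\beta$.

**One pass of Merge.** Here "learn" means apply (1) and Lemma 1 with the stated bound $W$.

1. Split each part into free sets by Lemma 3.
2. For each level 1 node $u$, choose a uniform string $z$, and a set $J$ containing each component independently with probability $k^{-1/2}$. The leaves of $u$ equal $z$ outside $J$ and are independent and uniform on $J$. Set $x^u=z$ outside $J$. For each free set $T$, form the depth $d_0$ buckets of $T\cap J$. Learn $w_v$ on them for each leaf $v$, with $W=4sk^{-1/2}L^{-k}$, and close them.
3. For each higher node $u$, level by level, and each free set $T$, open all buckets of depth 0. For $d=0,\dots,d_0$, learn $w$ on the open buckets of depth $d$, with $W=2^{-d}W_u$. If $d<d_0$ and at least two of the values $w(\beta,\cdot)$ are positive, open both halves of $\beta$. Otherwise close $\beta$.
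4. Let $x$ be the string at the root. Learn $\omega_x$ on each free set, with $W=s$. Freeze every component with $\omega_x(i)=1$ at the value $x_i$.

If $k$ is below a suitable constant $k_0(L)$, we skip steps 2 and 3 and take $x$ uniformly at random.

### 3.1 Heuristic query analysis

Recording which leaf gets each component's group right would take $\Theta(k)$ bits per component. Merge never records this. A bucket in which only one component matters needs only a shift $c$. So a level should cost $O(1)$ bits per component, and a query supplies $\Theta(\log N)$ bits. There are $O(1+k/\log M)$ levels. Summing over $M$ children would ordinarily multiply the cost by $M$, and Lemma 2 removes this factor.

Level 1 is special. In a random string, negative values of $\omega$ are as common as positive ones and can cancel them. We therefore use finer buckets there, and pay for them by working only inside $J$.

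### 3.2 Rigorous query analysis

**Theorem 4** *Merge, followed by a direct search on the last $N^{0.9}$ components, finds $t$ with probability at least $2/3$ using $O\big((1+\frac{k}{a+1})N/\log N\big)$ queries.*

Let $k\ge k_0$. We first study an *ideal* pass, in which the sets are free and every value is learned correctly.

Call a group *near* in a string if exactly one of its components is wrong. Call $i$ *relevant* at $u$ if $\omega_{x^v}(i)\ne0$ for some child $v$. At level 1 we also require $i\in J$. The *weight* of $i$ at $u$ is $\sum_v|\omega_{x^v}(i)|$.

The values $w_v(\beta,c)$ do not depend on the masks of irrelevant components. Closing the buckets therefore gives those components independent uniform alleles. Let $\xi^u$ be $x^u$ with its relevant components redrawn uniformly. Above level 1, $\xi^u$ is uniform and independent of everything generated earlier. At level 1 the same holds on $J$, and $\xi^u=z$ elsewhere.

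Say that group $B$ has an *accident* at an internal node $u$ in either of two cases:

- $\xi^u$ has at most two wrong components in $B$;
- $u$ is at level 1, and two distinct components of $B\cap J$ are each the only wrong component of $B$ in some leaf of $u$.

Let $j=|B\cap J|$, so that $E[L^{-j}]\le e^{-\sqrt k/2}$. An accident has probability at most

$$k^2L^{2-k}+E\big[L^{j-k}(k^{10}jL^{1-j})^2\big]\le2k^2L^{2-k}.\tag{2}$$

A *seed* of $B$ is an accident of $B$ or a leaf in which $B$ is correct. The seeds of different groups are independent.

**Lemma 5** *With probability $1-\exp(-N^{\Omega(1)})$, all the bounds $W$ used in an ideal pass are valid, and each free set has at most $W_u$ relevant components at each node $u$.*

**Proof** For a leaf $v$, the sum $\sum_{i\in T\cap J}|\omega_{x^v}(i)|$ consists of independent indicators and has mean at most $2sk^{-1/2}L^{-k}$. Hoeffding's inequality [13] settles level 1.

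Next, a group $B$ that is correct or near at an internal node has a seed in that node's subtree. Indeed, if at most one component of $B$ is relevant there, then $B$ has an accident. If two are relevant at level 1, then $B$ is correct in a leaf or has an accident. If two are relevant higher up, then $B$ is correct or near in a child, and we use induction.

The subtree of $u$ has at most $2|u|k^{-10}$ internal nodes. By (2), the expected number of seeds of $B$ in it is at most $2|u|L^{-k}$. Above level 1, the weight of $i$ is at most the smaller of $M$ and the number of such seeds of its group. Since $T$ is free, these bounds are independent for $i\in T$, and their sum has mean at most $W_u/2$. As $W_u^2/(sM^2)\ge N^{0.2}$, Hoeffding's inequality bounds the total weight of $T$ by $W_u$ with the stated probability. This settles depth 0.

Fix the children's strings with this bound holding. Component $i$ contributes positively only to $c=t_i-r_i$, so a bucket that is split holds two relevant components. The weight open at depth $d+1$ is thus at most $Z_d$, the weight of the components that share their depth $d$ bucket with another relevant component. We have $E[Z_d]\le2^{-d}W_u/8$, and changing one address changes $Z_d$ by at most $3M$. The bounded differences inequality [16] gives $Z_d\le2^{-d-1}W_u$ with the stated probability. A union bound over $u,T,d$ completes the proof. □

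**Lemma 6** *In an ideal pass, the expected fraction of unfrozen groups that are correct at the root is at least $1/4$.*

**Proof** A group is correct in some leaf of a given level 1 node with probability at least
$$E\big[L^{j-k}(k^{10}L^{-j}-k^{20}L^{-2j})\big]\ge k^{10}L^{-k}/2.$$
So it is correct in some leaf of the tree with probability at least $1-e^{-1/2}>1/3$.

Call $i$ *damaged* at $u$ if its group is correct in a child of $u$ but $x^u_i\ne t_i$. A group that is correct in a leaf and never damaged is correct at the root. Let $\Delta_l$ be the expected number of damaged pairs $(u,i)$ at level $l$. Let $\nu_l$ be the expected number of pairs $(u,B)$ at level $l\ge1$ with $B$ near in $x^u$, and set $\nu_0=0$.

A damaged component must share its depth $d_0$ bucket with another relevant component or, above level 1, share its depth 0 bucket with another component that has a negative $\omega$. Otherwise $t_i-r_i$ is the only shift with a positive value when its bucket is closed. Negative values come from near groups in the children. There are at most $W_u$ relevant components in $8W_u$ buckets of depth 0. Hence

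$$\Delta_l\le\nu_{l-1}/8+O(N'k^{-10}).$$

A group that is near at $u$ has a damaged component, or has an accident, or (above level 1) is near in two children. So by (2),

$$\nu_l\le\Delta_l+\nu_{l-1}/2+O(N'k^{-9}).$$

Together these give $\Delta_l=O(N'k^{-9})$ for all $l$. There are $O(k)$ levels and $N'/k$ groups, so the expected fraction of groups ever damaged is $O(k^{-7})$. □

**Proof of Theorem 4** Step 1 costs $o(N'/\log N)$ queries and leaves $O(N'/(Ps))$ free sets in each part. In step 2 we have $D/W=k^{O(1)}$, so a pair $(u,T)$ costs $O(W_uk^{-1/2}\log k/\log N)$. Steps 2 and 4 therefore cost $O(N'/\log N)$.

In step 3 we have $D=O(W)$, because every split bucket has weight at least 2. So a pair $(u,T)$ needs $O(W_u/\log N)$ weighings. By (1), each weighing has the form $\sum_v[f(x^v)-f(x^v+U_v)]$, with at most $M$ terms and $U_v\subseteq T$. Lemma 2 performs one weighing in every part with $O(P)$ queries. When $P=1$, four queries suffice. Thus a level costs $O(N'/\log N)$, and a pass costs $O((1+k/\log M)N'/\log N)$.

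By Lemmas 3 and 5, a real pass coincides with an ideal one except with probability $O(N^{-0.04})$. An ideal pass shrinks the expectation of $N'$ by a constant factor. This is Lemma 6 when $k\ge k_0$ and is immediate otherwise. So in expectation there are $O(\log N)$ passes, their values of $N'$ sum to $O(N)$, and the values below $2^{-a/2}N$ sum to $O(2^{-a/2}N)$. Since $2^{-a/2}=O(1/(a+1))$, the expected cost is as claimed. By Markov's inequality we may stop at a constant multiple of it.

Finally, for each remaining component $i$, draw $\lceil2L^k\ln N\rceil$ random strings and try all $L$ alleles at $i$ in each. With probability at least $1-N^{-2}$, the rest of the group is right in one of these strings, and $t_i$ is the unique best allele there. In a string where the rest is not right, all alleles tie. This costs $o(N/\log N)$ queries. □

## 4 A Slowdown Is Unavoidable

**Theorem 7** *Any algorithm that finds $t$ with probability at least $2/3$ on every instance makes $\Omega\big((1+\frac{k}{a+\sqrt k})N/\log N\big)$ queries.*

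### 4.1 Heuristic argument

Suppose the answers carry $C$ bits per component. For each group, count the queries that have so far got its first half right. This count grows by a factor $2^{\Omega(k)}$ beyond what chance provides. Over some stretch in which it grows by $2^{\Omega(k/C)}$, the algorithm learns almost nothing new about the second half. So at the start of that stretch it can already predict $t$ on a large batch of groups, though each has figured in few queries.

Now color the groups red and blue at random, and imagine that the red and blue counts are reported separately. Two parties cannot reveal an allele without revealing something about which of them held it. So the colors of components become partly predictable. But the color of a group enters only a few answers, and a few answers can influence only a few predictions. Deleting those answers therefore singles out a short list that tends to contain the group's components. Such lists describe the groups with a saving of $\Omega(k/C)-O(a)$ bits per component, and the saving cannot exceed $O(C)$.

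The colors are what let us handle adaptivity. The algorithm never sees them, so with respect to them its queries are fixed in advance.

### 4.2 The setting

The notation of §3 is no longer in force. By the counting bound we may assume that $k$ is large. Let $\epsilon=10^{-4}$, $\kappa=\lfloor k/2\rfloor$ and $m=n/2^a$.

Draw $t$ uniformly. Number the groups $b=1,\dots,n$, with $m$ in each segment, and regard each as an ordered $k$-tuple. Fill the tuples of each segment by a uniformly random bijection. The first $k-\kappa$ components of $b$ form its *head*. The others, $\pi_1(b),\dots,\pi_\kappa(b)$, form its *tail*. The range of $\pi_j$ is *column* $j$. Write $\ell_{b,j}=(\pi_j(b),t_{\pi_j(b)})$. We identify a string $x$ with its set of pairs $(i,x_i)$. A query *hits* $b$ if it agrees with $t$ on the head of $b$.

Run the given algorithm a constant number of times, evaluate the outputs, and then query the best output repeatedly. Fixing the random choices, we obtain a deterministic algorithm with

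$$q=\lfloor CN/\log(n+1)\rfloor$$

queries $x^1,\dots,x^q$, whose last $\lceil q/2\rceil$ queries equal $t$ with probability at least $1-\epsilon$. Here $C\ge1$ is an integer, at most a constant times the slowdown of the given algorithm. We may assume $C\le k$. The sequence $\tau$ of answers has entropy $H(\tau)\le CN$. Put

$$\mu=10^4C,\qquad C'=6C/\epsilon,\qquad\lambda=\lceil\mu+C'+a+\log(2k^2/\epsilon^2)\rceil,\qquad W=5C/\epsilon^2.$$

We will derive a contradiction from

$$W\lambda\le\epsilon k/4.\tag{3}$$

This gives $k=O(C(C+a+\log k))$, hence $C=\Omega(k/(a+\sqrt k))$, and proves the theorem.

For $0\le w\le W$, let $E_w=2^{w\lambda}\lfloor q2^{-W\lambda-1}\rfloor$. By (3), $q2^{-\epsilon k/4-2}\le E_w\le q/2$. Let $T_{b,w}$ be the time of the $E_w$-th hit of $b$, or $q$ if there are fewer hits. Let $R_w$ contain each time independently with probability $1/(\epsilon E_w)$.

Let $\mathcal P$ consist of the numbered heads with their target alleles, the columns as sets, and the sets $R_w$. The algorithm does not see $\mathcal P$. Given $\mathcal P$, the $\pi_j$ are independent uniform bijections within the segments. "Known at time $T$" means determined by $\mathcal P$ and the first $T$ answers.

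### 4.3 Early predictions

For the value of $w\ge1$ chosen below, let $g=2^\mu E_{w-1}\lceil\log(n+1)\rceil$. By (3), the choice of $\lambda$, and the bound $q\lceil\log(n+1)\rceil\le2k^2n$,

$$g\ge n2^{-\epsilon k/4}\ge n^{0.9},\qquad E\big[2^{C'+a}g|R_w|\big]\le\epsilon n.\tag{4}$$

**Lemma 8** *For some $w$, the pair $(\mathcal P,\tau)$ determines disjoint "batches" $\gamma$, each of $g$ groups from one segment, together with times $T_\gamma$ and strings $y_\gamma$, such that:*

*(a) Each group in $\gamma$ is hit at most $E_{w-1}$ times up to time $T_\gamma$.*

*(b) $y_\gamma=F(\mathcal P,\tau_{\le T_\gamma})$ for some $F$ in a fixed family of at most $2^{n^{0.6}}$ functions.*

*(c) Call $\gamma$ good if $y_\gamma$ agrees with $t$ on at least 99% of the tail components of $\gamma$. The expected number of groups in good batches is at least $n/2$.*

**Proof** Probabilities and expectations in this proof include a uniform choice of $(b,j)$.

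*Choosing $w$.* Given $\mathcal P$, the $\ell_{b,j}$ have joint entropy at least $n\kappa\log(mL/e)$. Hence the average of $\log(mL)-H(\ell_{b,j}\mid\mathcal P,\tau)$ is at most $\log e+CN/(n\kappa)\le5C$.

The $T_{b,w}$ are nondecreasing stopping times. So for some $w\ge1$, the average conditional entropy of $\ell_{b,j}$ falls by at most $5C/W=\epsilon^2$ between $T_{b,w-1}$ and $T_{b,w}$. Let $\rho^-_{b,j}$ and $\rho^+_{b,j}$ be the laws of $\ell_{b,j}$ given what is known at these two times. By Pinsker's inequality, their expected variation distance is at most $\epsilon$.

Let $\theta=2^{C'}/(mL)$, and obtain $\tilde\rho_{b,j}$ from $\rho^-_{b,j}$ by deleting the atoms larger than $\theta$. In the sum $\sum\rho^-\log(mL\rho^-)$, whose mean is at most $5C$, the negative terms total at least $-1$. So the expected deleted mass is at most $(5C+1)/C'\le\epsilon$.

*Classes.* Let $v_b$ be the first time in $R_w$ among the first $E_w$ hits of $b$. It is undefined with probability at most $\epsilon+e^{-1/\epsilon}\le2\epsilon$. Discard such groups. They contribute zero to the errors below.

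The run does not depend on the order within groups. So a query with more than $\epsilon\kappa$ wrong components in $b$ hits $b$ with probability at most $2^{-\epsilon\kappa}$. Such a hit lies in $R_w$ with probability at most $q2^{-\epsilon\kappa}/(\epsilon E_w)\le\epsilon$. Therefore

$$\Pr[\ell_{b,j}\notin x^{v_b}]\le2\epsilon.\tag{5}$$

Since $x^{v_b}$ is known at time $T_{b,w}$, the left side is the expected $\rho^+_{b,j}$-mass outside $x^{v_b}$. So the expected $\tilde\rho_{b,j}$-mass outside $x^{v_b}$ is at most $3\epsilon$.

A *class* consists of the groups with a given segment and a given value of $v_b$. There are at most $2^a|R_w|$ classes. Sort each by $T_{b,w-1}$, breaking ties by number, and cut it into batches of size $g$. For now keep the incomplete last batch. Let $T_\gamma=\min_{b\in\gamma}T_{b,w-1}$. This gives (a).

*Predictions.* The earlier batches of the class vote on $y_\gamma$. For $i$ in column $j$, the vote for allele $c$ is the sum of $\tilde\rho_{b',j}(i,c)$ over the groups $b'$ in those batches. By Hoeffding's inequality and $g\ge n^{0.9}$, some sample of $\lceil\sqrt n\rceil$ of these groups, with repetition, estimates all the votes to within $g\theta/2$ after rescaling. Choose such a sample by a fixed rule, and let $y_\gamma$ take the allele with the largest estimate. For a first batch use a fixed string.

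The voters' $\tilde\rho$'s are known at time $T_\gamma$, and the function $F$ is specified by the sample. This gives (b). Moreover, the string $y$ assigned to $b$ is known at time $T_{b,w}$. Its class is known at time $v_b$, and its predecessors in the sorted order are known at time $T_{b,w-1}$.

Fix a class with time $v$, and a component $i$ of its segment in column $j$. Let $A$ be the total $\tilde\rho$-mass that the class puts on pairs $(i,c)$ with $c\ne x^v_i$. Consider the last batch, if any, whose prediction at $i$ differs from $x^v_i$. Its vote for $x^v_i$ was at most $A+g\theta$, and the batch itself puts mass at most $g\theta$ on $(i,x^v_i)$. So the total mass at $i$ that the predictions miss is at most $2A+2g\theta$.

Sum over the $m\kappa$ components and over the classes, and use (4). The expected $\tilde\rho_{b,j}$-mass outside $y$ is at most $2\cdot3\epsilon+\epsilon$. Passing back to $\rho^-$ and then to $\rho^+$ gives $\Pr[\ell_{b,j}\notin y]\le9\epsilon$. So batches that are not good hold at most $900\epsilon n$ groups in expectation. Finally, discard the incomplete batches, which by (4) hold at most $\epsilon n$ groups in expectation. This gives (c). □

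### 4.4 Predictions reveal colors

Give each group an independent uniform color $\sigma_b\in\{1,-1\}$, red or blue. Let $\chi_i$ be the color of the group containing tail component $i$. Let $Y_s$ be the number of red groups correct in $x^s$. For a set $\gamma$ of $g$ groups, let $K_\gamma$ be the set of their tail components, and let $K=g\kappa$ be its size.

**Lemma 9** *With probability at least $1-2^{-0.02K}$, the following holds for every good batch $\gamma$. The restriction of $\chi$ to $K_\gamma$ lies in a list of at most $2^{0.98K}$ colorings. The list is determined by $\mathcal P,\tau,t,\sigma,\gamma,K_\gamma$, the colors outside $K_\gamma$, and $Y_{\le T_\gamma}$.*

**Proof** Fix in advance a set $\gamma$ of $g$ groups from one segment, a time $T$, and a function $F$ from Lemma 8(b). Condition on $\mathcal P$, $\sigma$, $K_\gamma$, and the colors and target alleles outside $K_\gamma$.

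Then $t$ is uniform on $K_\gamma$. Independently, the red subset $A$ of $K_\gamma$ is uniform over the family $\mathcal A$ of sets with the right size in each column. Write $\bar A=K_\gamma\setminus A$. Given $A$, the tails of the red groups and those of the blue groups are filled in independently.

Let $\Pi$ list the red and blue counts for the first $T$ queries. It determines those queries, so

$$\Pr[\Pi\mid A,t]=\alpha(A)\,\beta(\bar A).$$

Here $\alpha(A)$ is the probability that the red groups give the listed red counts on those queries, and $\beta(\bar A)$ is the same for blue. We suppress the dependence on $\Pi$ and $t$. Let $G$ indicate that $F(\mathcal P,\tau_{\le T})$ agrees with $t$ on at least 99% of $K_\gamma$. It is a function of $\Pi$ and $t$.

For $A,A'\in\mathcal A$, the product $\alpha(A)\beta(\bar A')$ is the law of $\Pi$ in a hybrid experiment, where the red groups use $A$ and the blue groups use $\bar A'$. (Extend the algorithm and $F$ arbitrarily to impossible answer sequences.) In the hybrid, no group uses $A'\setminus A$, so $t$ on that set is independent of $\Pi$. The number $X$ of prediction errors there satisfies $E[2^{-X}]\le(3/4)^{|A'\setminus A|}$, while $G=1$ requires $X\le0.01K$. Hence

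$$E_t\sum_\Pi G\,\alpha(A)\beta(\bar A')\le2^{0.01K}(3/4)^{|A'\setminus A|}.$$

Return to the real experiment, and let $\nu$ be the law of $A$ given $\Pi$ and $t$. Regrouping the factors and applying Cauchy–Schwarz,

$$\begin{aligned}E\Big[G\Big(\sum_A\sqrt{\nu(A)}\Big)^2\Big]&=\frac1{|\mathcal A|}\sum_{A,A'}E_t\sum_\Pi G\sqrt{\alpha(A)\beta(\bar A')}\sqrt{\alpha(A')\beta(\bar A)}\\&\le\frac{2^{0.01K}}{|\mathcal A|}\sum_{A,A'}(3/4)^{|A\triangle A'|/2}\\&\le2^{0.01K}(1+\sqrt3/2)^K\le2^{0.92K}.\end{aligned}$$

List the sets $A$ with $\nu(A)\ge2^{-0.98K}$. If $\eta$ is the $\nu$-mass off the list, then $\sum_A\sqrt{\nu(A)}\ge2^{0.49K}\eta$. Thus $E[G\eta^2]\le2^{-0.06K}$, and so $E[G\eta]\le2^{-0.03K}$. This is the probability that $G=1$ and the true coloring is not listed.

By (4), there are at most $(en/g)^g\,q\,2^{n^{0.6}}\le2^{0.01K}$ choices of $(\gamma,T,F)$. A union bound covers them all, including those that arise as batches. □

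### 4.5 Colors reveal groups

Let $\mathcal Z$ consist of $\mathcal P$, $\tau$, $t$ and the sets $K_\gamma$ of all the batches. It determines which batches are good. The colors $\sigma$ are independent of $(\mathcal Z,\pi)$.

**Lemma 10** *For each $j$ and each $b$ in a batch, there is a list $\Lambda_{b,j}$ of at most $2^{-\mu/2}g$ components, determined by $\mathcal Z,\sigma,\chi,Y$ and $\pi_1,\dots,\pi_{j-1}$. The expected number of pairs with $\pi_j(b)\in\Lambda_{b,j}$ is at least $0.003n\kappa$.*

**Proof** Use empty lists in batches that are not good. Condition on $\mathcal Z$ and fix a good batch $\gamma$. Order $K_\gamma$ by column, and within a column by position in the string. For $i\in K_\gamma$ in column $j$, let $\mathcal D_i$ consist of $\pi_1,\dots,\pi_{j-1}$, the colors outside $K_\gamma$, and the colors of the earlier components of $K_\gamma$ in column $j$. Put

$$e_i=E[\chi_i\mid\mathcal D_i,\sigma,Y_{\le T_\gamma}].$$

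Let $p$ be the conditional probability that the event of Lemma 9 fails. Given $\sigma$, the outside colors and $Y_{\le T_\gamma}$, the coloring of $K_\gamma$ has entropy at most $1+(0.98+p)K$. Now $(\mathcal D_i,\sigma)$ determines the colors of all components of $K_\gamma$ before $i$. Also, a sign with mean $e$ has entropy at least $1-e^2$. The chain rule therefore gives

$$\sum_{i\in K_\gamma}E[e_i^2]\ge(0.02-p)K-1.\tag{6}$$

For $b\in\gamma$, split $(\sigma,Y_{\le T_\gamma})$ in two. Let $U_b$ consist of $\sigma_b$ and the $Y_s$ for which $x^s$ hits $b$. Let $V_b$ be the rest, and put $e_{i,b}=E[\chi_i\mid\mathcal D_i,V_b]$. Define

$$\Lambda_{b,j}=\{i\in K_\gamma\text{ in column }j:\ |e_i-e_{i,b}|\ge0.001\}.$$

*The lists contain many true components.* Let $b(i)$ be the group of $i$. Fix $\pi$ as well, so that only $\sigma$ is random. Then $\chi_i=\sigma_{b(i)}$, while $\mathcal D_i$ and $V_{b(i)}$ depend only on the colors of the other groups. So $E[\chi_ie_{i,b(i)}]=0$, and

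$$E[e_i^2]=E[\chi_ie_i]=E[\chi_i(e_i-e_{i,b(i)})]\le E|e_i-e_{i,b(i)}|.$$

Sum over the good batches and average over $\mathcal Z$. By (6) and Lemmas 8(c) and 9, the differences $|e_i-e_{i,b(i)}|$ have expected total at least $0.009n\kappa$. Each is at most 2. So in expectation at least $0.004n\kappa$ of them reach $0.001$.

*The lists are short.* Condition again on $\mathcal Z$ alone, fix $b$, and sum over the $i\in K_\gamma$ in column $j$. By Pinsker's inequality, the chain rule and Lemma 8(a),

$$\sum_iE(e_i-e_{i,b})^2\le2\sum_iI(\chi_i;U_b\mid\mathcal D_i,V_b)\le2H(U_b)\le2\big(1+E_{w-1}\log(n+1)\big)\le4\cdot2^{-\mu}g.$$

Thus $E|\Lambda_{b,j}|\le4\cdot10^6\,2^{-\mu}g$, and $|\Lambda_{b,j}|>2^{-\mu/2}g$ with probability less than $0.001$. Replace every such list by the empty list. This loses at most $0.001n\kappa$ pairs in expectation. □

**Proof of Theorem 7** We bound $H^*=H(\pi\mid\mathcal Z,\sigma,\chi,Y)$ in two ways. Let $n'$ be the expected number of groups in batches.

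Given $\mathcal P,t,\sigma$, the entropy of $\pi$ is at least $n\kappa\log(m/e)$. Revealing $\tau$ and $Y$ removes at most $2CN$ bits, and revealing $\chi$ at most $n\kappa$. Each $K_\gamma$ has at most $\binom mg^\kappa$ possible values. Hence

$$H^*\ge n\kappa\log(m/e)-2CN-n\kappa-n'\kappa\log(em/g).$$

On the other hand, we can describe $\pi$ column by column. If $b$ is in no batch, $\pi_j(b)$ takes $\log m$ bits. Otherwise we spend one bit to say whether it lies in $\Lambda_{b,j}$, and then $\log g-\mu/2$ or $\log g$ bits accordingly. By Lemma 10,

$$H^*\le(n-n')\kappa\log m+n'\kappa(1+\log g)-0.0015\,\mu n\kappa.$$

Comparing the two bounds gives
$$0.0015\,\mu\le2CN/(n\kappa)+2+2\log e\le11C.$$
But $\mu=10^4C$. This contradiction refutes (3). □

## 5 Algorithms with Few Generations

Say that an algorithm runs for $r$ *generations* if its queries come in $r$ rounds, each chosen from the answers to earlier rounds. An oblivious method, such as the Mean Field algorithm of [2], has $r=1$.

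**Theorem 11** *An algorithm that solves $k$-ASP in $r$ generations has slowdown $\Omega(k/r)-O(\log k)$. In particular, for fixed $r$ it makes $\Omega(kN/\log N)$ queries.*

**Proof** Run the copies in §4.2 in parallel, so that the modified algorithm has $r+2$ generations. Take $W=\lceil(r+2)/\epsilon\rceil$ instead, and assume (3). Only Lemma 8 needs a new proof.

For each $b$, at most $r+1$ values of $w$ put $T_{b,w-1}$ and $T_{b,w}$ in different generations. Choose $w$ for which this happens to an expected fraction at most $\epsilon$ of the groups, and discard those groups. Form classes and batches from the others as before.

For each remaining group, the time $v_b\le T_{b,w}$ lies in the generation of $T_{b,w-1}$ or an earlier one. So the query $x^v$ of a batch's class is known at time $T_\gamma$, and we may take $y_\gamma=x^v$. Then (b) holds with $q$ functions, and (c) follows from (4) and (5).

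The rest of the proof is unchanged and refutes (3). With $a=0$ this gives $k=O(r(C+\log k))$. □

## 6 Conclusion

The target of $k$-ASP can be found with far fewer queries than the groups can. Yet hiding the groups has a price, at least a factor $\sqrt k$, which no breeding scheme or other method can avoid. Confining the groups to $2^a$ segments, with $a\ge\sqrt k$, makes the price $\Theta(1+k/a)$. This is a precise sense in which short schemata are easier for every algorithm, and not only for crossover. Our constants are large, so the lower bounds describe growth in $k$ and say little about small groups.

The range $a<\sqrt k$ remains open. Our lower bound is unaffected, up to constants, by a gift of $\sqrt k$ bits per component naming its segment, and with that gift Merge attains it. A stronger bound must therefore show that an algorithm cannot cheaply discover such segments for itself. We believe that it cannot.

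**Conjecture 12** *For fixed $L$ and $L^k\le N^{1/100}$, the query complexity of $k$-ASP is $\Theta(kN/\log N)$.*

It would also be interesting to let $L$ grow with $N$, and to make Merge run in polynomial time, perhaps with efficient weighing schemes such as that of [3].

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, "An information statistics approach to data stream and communication complexity", J. Comput. Syst. Sci. 68 (2004).

[2] E. B. Baum, D. Boneh, C. Garrett, "Where genetic algorithms excel", Evolutionary Computation 9 (2001).

[3] N. H. Bshouty, "Optimal algorithms for the coin weighing problem with a spring scale", COLT 2009.

[4] M. Braverman, R. Oshman, "On information complexity in the broadcast model", PODC 2015.

[5] N. H. Bshouty, H. Mazzawi, "Optimal query complexity for reconstructing hypergraphs", STACS 2010.

[6] B. Chazelle, J. Kilian, R. Rubinfeld, A. Tal, "The Bloomier filter: an efficient data structure for static support lookup tables", SODA 2004.

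[7] S.-S. Choi, K. Jung, B.-R. Moon, "Lower and upper bounds for linkage discovery", IEEE Trans. Evolutionary Computation 13 (2009).

[8] V. Chvátal, "Mastermind", Combinatorica 3 (1983).

[9] P. Erdős, "On a lemma of Littlewood and Offord", Bull. Amer. Math. Soc. 51 (1945).

[10] P. Erdős, A. Rényi, "On two problems of information theory", Publ. Math. Inst. Hungar. Acad. Sci. 8 (1963).

[11] A. Fazeli, A. Vardy, E. Yaakobi, "Codes for distributed PIR with low storage overhead", ISIT 2015.

[12] V. Grebinski, G. Kucherov, "Optimal reconstruction of graphs under the additive model", Algorithmica 28 (2000).

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables", J. Amer. Statist. Assoc. 58 (1963).

[14] J. H. Holland, *Adaptation in Natural and Artificial Systems*, University of Michigan Press (1975).

[15] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, "Batch codes and their applications", STOC 2004.

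[16] C. McDiarmid, "On the method of bounded differences", Surveys in Combinatorics (1989).

[17] M. Mitchell, J. H. Holland, S. Forrest, "When will a genetic algorithm outperform hill climbing?", Advances in Neural Information Processing Systems 6 (1994).

[18] A. Montanari, "Estimating random variables from random sparse observations", European Trans. Telecommunications 19 (2008).

[19] N. Sheffield, V. Vassilevska Williams, Z. Xi, "The limits of black-box reductions for all-pairs triangle detection", arXiv:2608.19092 (2026).

[20] M. J. Streeter, "Upper bounds on the time and space complexity of optimizing additively separable functions", GECCO 2004.
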